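# Newton–Gradient Methods with Finite Curvature Cost beyond Eigengaps and Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

The lazy principal-subspace Newton–gradient method converges linearly while using finitely many Hessian–vector products (HVPs). Its analysis requires strong convexity, an eigengap, and a suitable initial basis, and its spectral rate is local and unaccelerated. We give a deterministic method without these restrictions. Suppose that the Hessian is Lipschitz and has at most $r$ eigenvalues above $\ell$. Under the Polyak–Łojasiewicz inequality with constant $\mu$, the method converges from any point at the accelerated linear rate determined by $\sqrt{\ell/\mu}$. Its total HVP count is bounded independently of the accuracy, the dimension, and the largest eigenvalue. In the strongly convex setting of the earlier theorem, $2r$ HVPs suffice for the entire run. The count is also finite for every real-analytic objective with a compact initial sublevel set. Finally, we construct Polyak–Łojasiewicz functions whose high-curvature subspace moves. In an explicit parameter range, they show that the total query count and the number of curvature refreshes are optimal up to absolute constants among deterministic methods.

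## 1 Introduction

An objective can be ill-conditioned solely because of a few directions of high curvature. Suppose that its Hessian has spectrum in $[\mu,L]$, with all but $r$ eigenvalues at most $\ell\ll L$. One would then like a convergence rate governed by $\kappa_\perp:=\ell/\mu$ instead of $\kappa:=L/\mu$. The exceptional directions are unknown and change with the iterate, so the work spent finding them must also be counted.

Anonymous (2027) showed that this work can be finite. Their lazy principal-subspace Newton–gradient method (PSNG) recomputes a leading eigenspace whenever the accumulated step length passes a threshold. Their Theorem 4.5 gives local convergence in $O(\kappa_\perp\log(1/\varepsilon))$ iterations with an HVP bound independent of $\varepsilon$. The bound depends on the eigengap and on the initial subspace angle. Arbitrary starting points are handled under global strong convexity, through a preliminary phase whose iteration bound grows like $\kappa^2$. Nonconvex objectives are left open.

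This raises two questions: *which of these hypotheses does finite curvature cost need, and how small can the accuracy-independent cost be?* We answer them in terms of
$$\Lambda:=L_H\sqrt{\Delta}/\mu^{3/2},$$
where $L_H$ is the Lipschitz constant of the Hessian and $\Delta$ bounds the initial objective gap.

**Contributions.** We prove the following results.

- *Global acceleration without convexity.* Under the Polyak–Łojasiewicz (PL) inequality, the gap can be reduced to $\varepsilon\Delta$ with
$$O\Big(r+(r+1)^{1/3}\Lambda^{1/2}+\sqrt{\kappa_\perp}\,\big[\Lambda^{1/4}+\log(2/\varepsilon)\big]\Big)\tag{1.1}$$
value, gradient, and HVP queries. The HVP bound does not involve $\varepsilon$. No eigengap, initial basis, or bound $L$ is needed.
- *Strongly convex objectives: $2r$ HVPs in total.* In the setting of lazy PSNG, $2r$ HVPs and $O(r+\sqrt{\kappa_\perp}\log(2/\varepsilon))$ local queries suffice.
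- *Analytic objectives: finite cost without a PL inequality.* The method converges to a critical point with finitely many HVPs whenever the initial sublevel set is compact.
- *Matching lower bounds.* For $\kappa_\perp\ge2$, $\Lambda\le\kappa_\perp^2$, and $\varepsilon$ below an absolute constant, (1.1) is the deterministic minimax complexity up to an absolute factor. The refresh count is also unimprovable in general, even if each refresh returns the full Hessian.

**Relation to prior work.** On quadratics, an additive cost for large eigenvalues is known from conjugate gradients (Axelsson & Lindskog, 1986) and adaptive subspace search (Liu et al., 2023). For nonquadratic objectives, Doikov et al. (2024) estimate leading eigenvectors at every iteration. Lazy Hessian methods (Doikov et al., 2023; Adil et al., 2025; Chen et al., 2026) refresh periodically and pay for full Hessians. Neither approach gives a dimension-free curvature cost that is independent of the accuracy. We take the refresh trigger from Anonymous (2027) and adapt the inner iteration of Chen et al. (2026). The new ingredients are a correction rule that can succeed at most $r$ times per refresh, a schedule with finite total cost, and the PL lower bounds. Appendix A gives further attributions.

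## 2 Rank-Correcting Newton–Gradient Methods

We minimize $f\in C^2(\mathbb R^d)$ from a point $x_0$. Write $H(x):=\nabla^2f(x)$ and list eigenvalues in decreasing order. Norms are Euclidean or induced operator norms. A *query* submits $(x,v)$ and receives $f(x)$, $\nabla f(x)$, and $H(x)v$ exactly. It counts as an HVP if $v\neq0$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

**Assumption 2.1.** We have $f^\star:=\inf f>-\infty$, the Hessian is $L_H$-Lipschitz with $L_H>0$, and every $H(x)$ has at most $r$ eigenvalues greater than $\ell>0$.

Negative eigenvalues are unrestricted. The method takes a level $b\ge\ell$ and sets $\omega:=b/L_H$. It stores an *anchor* $\bar x$, where all HVPs are evaluated, and a low-rank matrix $B\succeq0$. Put $E:=H(\bar x)-B$.

**Curvature correction.** Call $w$ a *witness* if $\|Ew\|>b\|w\|$. Given a witness, CORRECT uses two HVPs to compute
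$$p=(E+bI)w,\qquad q=(E-bI)w,\qquad u=(E^2-b^2I)w,\qquad c=u^\top p .$$

- If $c>0$, it sets $B\leftarrow B+uu^\top/c$ and stores $(u,q,c)$.
- If $c\le0$, it *aborts*. Starting from $v=q$, it applies $v\leftarrow v-(u_i^\top v/c_i)q_i$ for the stored triples, from newest to oldest. It returns $v/\|v\|$.

**Blocks of steps.** The routine BLOCK$(x,T,\rho)$ sets $D=\rho/T$, $z_0=x$, and $v_0=0$. For $n=0,\dots,T-1$, it proceeds as follows.

1. Evaluate $a=\nabla f(z_n+v_n/2)$.
2. Compute
$$s_n=\operatorname*{argmin}_{\|s\|\le D}\Big\{a^\top s+\tfrac14(s-v_n)^\top B(s-v_n)+\tfrac b2\|s-v_n\|^2\Big\}.$$
Set $w=(s_n-v_n)/2$, $m_n=z_n+s_n/2$, and $g_n=\nabla f(m_n)$.
3. If $\|g_n-a-Bw\|>2b\|w\|$, call CORRECT on $w$ and return to step 2. If CORRECT aborts, the block aborts with the same output.
4. Set $z_{n+1}=z_n+s_n$. Let $v_{n+1}$ be the projection of $v_n-g_n/b$ onto the ball of radius $D$ about zero.

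A completed block returns $z=z_T$ and $y=T^{-1}\sum_nm_n$. When the constraint is inactive, $s_n=v_n-(bI+B/2)^{-1}a$. This combines momentum with a regularized Newton step on the range of $B$ and a gradient step on its complement.

**Curvature refresh and reuse.** A *refresh* moves the anchor to the current iterate and discards $B$ and the stored triples. Initialization is not counted as a refresh. The run is divided into stages, and stage $k$ seeks a gradient of norm at most $\tau_k:=b\omega\,16^{-k}$.

> **Algorithm 1** (input: $x_0,b,L_H$)
>
> Set $x=\bar x=x_0$, $B=0$, $\sigma=0$, and $k=T=1$. Repeat the following pass.
>
> 1. Set $\rho=\tau_kT^2/(2b)$ and $\sigma\leftarrow\sigma+\rho$. Run BLOCK$(x,T,\rho)$.
> 2. If it aborts with output $v$, replace $x$ by a point of least value among $x$ and $\bar x\pm\omega v$.
> 3. If it completes, replace $x$ by a point of least value among $x,z,y$. If also $\|\nabla f(y)\|\le\tau_k$, report $y_k:=y$ and set $k\leftarrow k+1$, $T\leftarrow1$. If instead $\|\nabla f(y)\|>\tau_k$, set $T\leftarrow\min\{2T,2^k\}$.
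> 4. If the block aborted or $\sigma>7\omega/8$, refresh and set $\sigma\leftarrow0$.

Algorithm 1 does not use $r$, $\mu$, $\Delta$, or the target accuracy.

## 3 Curvature Cost at a Fixed Hessian

We first bound the work at one anchor. The matrix $B$ need not approximate a leading eigenspace. It only has to predict gradient changes along the steps actually taken.

**Theorem 3.1** (At most $r$ corrections). *Suppose that $H(\bar x)$ has at most $r$ eigenvalues greater than $b$. Starting from $B=0$, apply CORRECT to any sequence of vectors, each a witness for the current $B$. Then at most $r$ calls update $B$, and an aborting call returns a unit vector $v$ with $v^\top H(\bar x)v<-b$.*

Thus one anchor costs at most $2r$ HVPs, plus two more if negative curvature is found. Each update removes a positive eigenvalue of $E-bI$, whatever its size or its distance from the others. The proof is in Appendix B. In particular, the method stores $O(r+1)$ vectors, and each convex subproblem in BLOCK reduces to dimension at most $r+2$.

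## 4 Convergence with Curvature Correction and Reuse

We now let the anchor move. The proofs for this section are in Appendix C.

### 4.1 Global Convergence under the PL Inequality

**Assumption 4.1** (PL inequality). For some $\mu\in(0,\ell]$, we have $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^\star)$ for all $x$. Also, $f(x_0)-f^\star\le\Delta$ with $\Delta>0$.

**Theorem 4.2** (Acceleration at finite curvature cost). *Under Assumptions 2.1 and 4.1, run Algorithm 1 with any $b\ge\ell$. Set*
$$\kappa_b:=\frac b\mu,\qquad \bar R:=\frac{125\Lambda}{\kappa_b}+\frac{80\Lambda^2}{\kappa_b^3}.$$

*(a) The iterates converge to a minimizer. The entire infinite run makes at most $\bar R$ refreshes and uses at most $2r+(2r+2)\lfloor\bar R\rfloor$ HVPs. If $\Lambda\le\kappa_b/128$, it never refreshes and uses at most $2r$ HVPs.*

*(b) If $\Lambda\ge1/128$, then for every $\varepsilon\in(0,1)$ a point with $f(y_k)-f^\star\le\varepsilon\Delta$ is reported within*
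$$O\Big((r+1)(1+\bar R)+\sqrt{\kappa_b}\,\big[\Lambda^{1/4}+\log(2/\varepsilon)\big]\Big)\tag{4.1}$$
*queries.*

The condition in (b) can always be met by enlarging $L_H$. Raising $b$ saves refreshes but slows the steps. Balancing these effects gives the bound stated in the introduction.

**Corollary 4.3** (Total query bound). *Under Assumptions 2.1 and 4.1 with known constants, at most two runs of Algorithm 1 reach gap $\varepsilon\Delta$ within (1.1) queries. Only $O(r+1+(r+1)^{1/3}\Lambda^{1/2})$ of these are HVPs.*

### 4.2 Convergence under Strong Convexity

The next result assumes the spectral bound and Hessian regularity only near the minimizer, as the lazy PSNG theorem does.

**Corollary 4.4** ($2r$ HVPs in total). *Let $\nabla f(x^\star)=0$ and $0<\mu\le\ell$. On the closed ball $\mathcal N$ of radius $R_0$ about $x^\star$, suppose that $H\succeq\mu I$, $\lambda_{r+1}(H)\le\ell$, and $H$ is $L_H$-Lipschitz. Choose $\Delta>0$ with*
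$$\sqrt{\Delta/\mu}\le\min\Big\{\frac{\mu}{128L_H},\ \frac{R_0}{256\,\kappa_\perp}\Big\}.\tag{4.2}$$
*Start at $x_0\in\mathcal N$ with $f(x_0)-f(x^\star)\le\Delta$. Run Algorithm 1 with $b=\ell$ and Lipschitz parameter $\mu^{3/2}/(128\sqrt\Delta)$. The entire run uses at most $2r$ HVPs, and it reaches gap $\varepsilon\Delta$ within $O(r+\sqrt{\kappa_\perp}\log(2/\varepsilon))$ queries.*

*If also $\mu I\preceq H\preceq LI$ on $\mathbb R^d$, the same conclusions hold from any point with gap at most $\Delta_0$, after $O(\sqrt\kappa\log(2+\Delta_0/\Delta))$ preliminary gradient evaluations.*

For comparison, Assumption 4.2 of Anonymous (2027) gives our spectral bounds with $\kappa_\perp\le(1+\bar\rho)/(1-\bar\rho)$, in their notation. Their contraction factor then exceeds $1-1/(\kappa_\perp+1)$. Their radius condition (4.4) implies (4.2) up to an absolute factor. Our whole HVP budget equals the cost of one of their block power rounds and one projected Hessian.

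### 4.3 Convergence for Analytic Objectives

Finite curvature cost does not require linear convergence.

**Theorem 4.5** (Analytic objectives). *Let $f$ be real analytic on $\mathbb R^d$, and let $\mathcal X=\{f\le f(x_0)\}$ be compact. Take any $b>0$. Let $L_H\ge b$ be a Lipschitz constant of $H$ on the closed unit neighborhood of $\mathcal X$.*

*Then Algorithm 1 makes finitely many refreshes, and its iterates and reported points converge to a critical point $x_\infty$. If at most $r$ eigenvalues of $H$ exceed $b$ at each point of $\mathcal X$, each anchor costs at most $2r+2$ HVPs.*

*If moreover $\|\nabla f\|^2\ge2\mu(f-f(x_\infty))$ near $x_\infty$, with $0<\mu\le b$, then every sufficiently late stage takes $O(\sqrt{b/\mu})$ queries.*

## 5 Lower Bounds on Curvature Cost and Reuse

Gradient differences can approximate HVPs, so our lower bounds count all queries. Fix $r,\ell,\mu,L_H,\Delta$. A method *succeeds* if it outputs a point with gap at most $\varepsilon\Delta$ on every function, in every dimension, that satisfies Assumptions 2.1 and 4.1 with $x_0=0$.

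**Theorem 5.1** (Optimality). *There are absolute constants $c,C>0$ such that the following holds whenever $\kappa_\perp\ge2$, $\Lambda\le\kappa_\perp^2$, and $\varepsilon\le c$.*

*(a) Every successful deterministic method needs, in the worst case,*
$$\Omega\Big(r+(r+1)^{1/3}\Lambda^{1/2}+\sqrt{\kappa_\perp}\,\big[\Lambda^{1/4}+\log(2/\varepsilon)\big]\Big)$$
*queries.*

*(b) Let $M\ge1$ be an integer with $CM^3\le r$ and $CM^2\le\Lambda^{1/2}$. Suppose that a successful deterministic method makes at most $n_1$ queries and, in addition, evaluates the full Hessian at most $n_2$ times. Then*
$$n_1\ge cM\Lambda^{1/2}\qquad\text{or}\qquad n_2\ge c\Lambda^{1/2}/M^2 .$$

Part (a) matches Corollary 4.3. Part (b) limits how long curvature can be reused. Take $r$ of order $M^3$, constant $\varepsilon$, and $\kappa_b=M^2\Lambda^{1/2}\ge\kappa_\perp$. Algorithm 1 then uses $O(M\Lambda^{1/2})$ queries and $O(\Lambda^{1/2}/M^2)$ anchors. By (b), no deterministic method can lower the order of both counts. The proof is in Appendix D.

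Some restriction on $\Lambda$ is necessary. For $r=0$, gradient descent needs only $O(\kappa_\perp\log(1/\varepsilon))$ steps, however large $\Lambda$ is.

## 6 Conclusion

Linear convergence at finite curvature cost needs neither an eigengap nor convexity. Correcting the model only when a prediction fails gives a global accelerated rate, with an accuracy-independent cost of optimal order for $\Lambda\le\kappa_\perp^2$. The results assume exact oracles and arithmetic, and we have not tested the method numerically. The lower bounds cover deterministic methods only, and the limit in Theorem 4.5 need not be a minimizer. We do not address noisy oracles or the minimax complexity for $\Lambda>\kappa_\perp^2$.

## A Extended Related Work

### A.1 Low-rank corrections

CORRECT is a symmetric rank-one update, or Wedderburn reduction (Chu et al., 1995), of the shifted matrix $E-bI$. Indefinite forms were used for spectral-norm approximation by van der Veen (1996). Our pivot $(E+bI)w$ turns every failed prediction into either a drop in inertia or a direction of negative curvature. Extracting negative curvature from a failed test follows the principle of Carmon et al. (2017).

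### A.2 Acceleration and curvature reuse

BLOCK uses the online-to-nonconvex conversion of Cutkosky et al. (2023), with curvature hints as in Jiang et al. (2024) and Chen et al. (2026). Lemma C.1 is a version of their estimates. Mokhtari & Patitucci (2026) also control stale curvature by path length, with costs depending on the dimension or on a known sparsity pattern.

Under the PL inequality, cubic Newton has an initial phase of $O(\Lambda^{1/2})$ full-Hessian steps (Nesterov & Polyak, 2006). Kassing & Weissmann (2024) prove local acceleration governed by the full condition number. Alphonse et al. (2026) and Tupitsa (2026) obtain linear convergence while continuing to evaluate curvature. Theorem 4.5 uses the classical finite-length argument based on the Łojasiewicz inequality (Absil et al., 2005).

### A.3 Lower bounds

The rotation argument and quadratic chains are standard (Nemirovski & Yudin, 1983; Nesterov, 2004; Carmon et al., 2020, 2021). Appendix D.3 is a PL variant of the block-chain mechanism that Zhou (2026) introduced for stationarity. The smooth switches in Appendix D.4 resemble those of Arjevani et al. (2023). Yue et al. (2023) prove PL lower bounds without a bound on Hessian variation. Wu et al. (2026) and Zhang et al. (2026) give related lower bounds for mixed gradient and Hessian queries. Our instances satisfy the PL inequality, the Hessian Lipschitz bound, and the bound on the number of large eigenvalues simultaneously at every point.

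## B Proofs for a Fixed Hessian

*Proof of Theorem 3.1.* In every call, $u=(E-bI)p=(E+bI)q$. Since $p-q=2bw$,
$$c-u^\top q=2b\big(\|Ew\|^2-b^2\|w\|^2\big)>0.\tag{B.1}$$

Suppose that $c>0$, and put $A=E-bI$ and $A^+=A-uu^\top/c$. Then $A^+p=0$. Let $\mathcal S$ be a subspace on which $A^+$ is positive definite, so $p\notin\mathcal S$. For $v=s+tp$ with $s\in\mathcal S$,
$$v^\top Av=s^\top A^+s+(u^\top v)^2/c .$$
This is positive unless $s=0$ and $u^\top v=tc=0$. Hence $A$ is positive definite on $\mathcal S\oplus\operatorname{span}(p)$. Each update therefore lowers the number of positive eigenvalues of $E-bI$ by at least one. That number is initially at most $r$.

For the same update, take any $v$ and set $t=u^\top v/c$ and $v'=v-tq$. By (B.1),
$$v'^\top(E+bI)v'=v^\top(E+bI)v-2t^2c+t^2u^\top q\le v^\top\big(E-uu^\top/c+bI\big)v.\tag{B.2}$$
In an aborting call, (B.1) gives $q^\top(E+bI)q=u^\top q<c\le0$. Applying (B.2) to the earlier updates in reverse order yields $v^\top(H(\bar x)+bI)v<0$ for the final vector. In particular, that vector is nonzero. ∎

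## C Proofs for Convergence with Correction and Reuse

We estimate one block, derive a counting bound, and then apply it to each function class.

### C.1 Progress in one block

Since $T\le2^k$, every block has $\rho\le\omega4^{-k}/2\le\omega/8$. At the start of a pass, $\|x-\bar x\|\le\sigma\le7\omega/8$, and all points used by BLOCK lie within $\rho$ of $x$. Every query therefore lies within $\omega$ of the anchor.

It follows that $\|g_n-a-H(\bar x)w\|\le L_H\omega\|w\|=b\|w\|$. A failed test in step 3 thus implies $\|Ew\|>b\|w\|$, and Theorem 3.1 applies. All arguments below use the eigenvalue bound only at anchors, and the other hypotheses only within distance $\omega$ of an anchor.

**Lemma C.1** (Block inequality). *A completed block satisfies*
$$f(z)\le f(x)-\rho\|\nabla f(y)\|+\frac{L_H\rho^3}{24}+\frac{b\rho^2}{2T^2}.$$

*Proof.* For an accepted step, let $h_n=a+Bw$, so $\|g_n-h_n\|\le b\|s_n-v_n\|$. For $\|e\|\le D$, the optimality conditions for $v_{n+1}$ and $s_n$ give
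$$\begin{aligned}
g_n^\top(v_{n+1}-e)&\le\tfrac b2\big(\|v_n-e\|^2-\|v_{n+1}-e\|^2-\|v_{n+1}-v_n\|^2\big),\\
h_n^\top(s_n-v_{n+1})&\le\tfrac b2\big(\|v_{n+1}-v_n\|^2-\|s_n-v_n\|^2-\|s_n-v_{n+1}\|^2\big).
\end{aligned}$$
Add these to $(g_n-h_n)^\top(s_n-v_{n+1})\le b\|s_n-v_n\|\|s_n-v_{n+1}\|$ to obtain
$$g_n^\top(s_n-e)\le\tfrac b2\big(\|v_n-e\|^2-\|v_{n+1}-e\|^2\big).$$
Let $\bar g=T^{-1}\sum_ng_n$. Summing and choosing $e$ opposite to $\bar g$ gives $\sum_ng_n^\top s_n\le-\rho\|\bar g\|+bD^2/2$.

Taylor expansion about $m_n$ gives $f(z_{n+1})-f(z_n)\le g_n^\top s_n+L_HD^3/24$. Next expand the gradients about $y$. The linear terms cancel, and $\|m_n-m_{n'}\|\le|n-n'|D$, so
$$\|\bar g-\nabla f(y)\|\le\frac{L_H}{2T}\sum_n\|m_n-y\|^2=\frac{L_H}{4T^2}\sum_{n,n'}\|m_n-m_{n'}\|^2\le\frac{L_HD^2(T^2-1)}{24}.$$
Combining these estimates with $\rho=TD$ proves the lemma. ∎

### C.2 Counting refreshes and queries

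**Lemma C.2** (Cost in terms of objective decrease). *Consider any finite initial sequence of passes. Let $\Delta_k$ be the decrease of $f(x)$ over those in stage $k$, and put $W_k=4b\Delta_k/\tau_k^2$. Let $N_k$ be the sum of their block lengths $T$, and let $R$ be the total number of refreshes. Then*
$$R\le\frac5\omega\sum_k\frac{\Delta_k}{\tau_k},\qquad N_k\le2^{1-k}W_k+8\sqrt{W_k}+4.\tag{C.1}$$
*There are at most $2r+(2r+2)R$ HVPs and $O\big((r+1)(1+R)+\sum_kN_k\big)$ queries.*

*Proof.* Call a completed block *closing* if it ends its stage, and a *descent block* otherwise. An *epoch* consists of the passes from one anchor selection to the next.

In stage $k$, we have $L_H\rho^2\le\tau_k/4$ and $b\rho/(2T^2)=\tau_k/4$. By Lemma C.1, a descent block lowers $f(x)$ by at least $\rho\tau_k/2=\tau_k^2T^2/(4b)$. Hence the descent blocks of stage $k$ satisfy
$$\sum\rho\le2\Delta_k/\tau_k,\qquad\sum T^2\le W_k.\tag{C.2}$$
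After an abort, Theorem 3.1 gives
$$\min_\pm f(\bar x\pm\omega v)\le f(\bar x)-\tfrac12b\omega^2+\tfrac16L_H\omega^3=f(\bar x)-\tfrac13b\omega^2 .$$
So an epoch ending in an abort lowers $f(x)$ by at least $b\omega^2/3$.

*Refreshes.* All closing blocks together have total radius at most $\sum_{k\ge1}\omega4^{-k}/2=\omega/6$. An epoch ending without an abort therefore contains descent blocks of total radius greater than $7\omega/8-\omega/6>\omega/2$. By (C.2), there are at most $4\omega^{-1}\sum_k\Delta_k/\tau_k$ such epochs. Since $\tau_k\le b\omega/16$, the number of aborts is at most $3\sum_k\Delta_k/(b\omega^2)\le\omega^{-1}\sum_k\Delta_k/\tau_k$.

*Block lengths.* Let $\hat T$ be the largest length used in stage $k$. Either $\hat T=1$ or a descent block of that stage had length $\hat T/2$. Thus $\hat T\le1+2\sqrt{W_k}$. The blocks contribute to $N_k$ as follows.

- Descent blocks with $T<2^k$ have distinct dyadic lengths and contribute at most $2\hat T$.
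- Descent blocks with $T=2^k$ contribute at most $2^{-k}W_k$, by (C.2).
- The closing block and the first aborted block contribute at most $2\hat T$.
- Every further abort ends an epoch contained in stage $k$. There are at most $3\Delta_k/(b\omega^2)\le256^{-k}W_k$ of them, so they contribute at most $2^{-k}W_k$.

*Queries.* By Theorem 3.1, an epoch uses at most $2r+2$ HVPs, and at most $2r$ if it has not aborted. Each rejected trial uses one gradient and two HVPs. Apart from rejected trials, a pass uses at most $2T+2$ queries, and initialization uses one. ∎

Since $f$ is bounded below, (C.1) shows that every stage ends.

### C.3 Proof of Theorem 4.2

For $k\ge2$, stage $k$ starts with $f(x)\le f(y_{k-1})\le f^\star+128\tau_k^2/\mu$. With $\tau_\circ:=\sqrt{\mu\Delta/128}$, this gives
$$\Delta_k\le\Delta\min\{1,(\tau_k/\tau_\circ)^2\},\qquad W_k\le512\kappa_b\qquad(k\ge2).$$
For $0<p<2$, summing geometric series on the two sides of $\tau_\circ$ yields
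$$\sum_{k\ge2}\Delta_k\tau_k^{-p}\le\Big(\frac1{1-16^{-p}}+\frac1{1-16^{p-2}}\Big)\Delta\,\tau_\circ^{-p}.\tag{C.3}$$

*(a)* For $p=1$, the right side of (C.3) is at most $25\sqrt{\Delta/\mu}=25\omega\Lambda/\kappa_b$. Also, $\Delta_1/\tau_1\le16\omega\Lambda^2/\kappa_b^3$. Lemma C.2 now gives $R\le\bar R$ and the HVP bound. If $\Lambda\le\kappa_b/128$, then $\bar R\le125/128+80/128^2<1$.

The radii in the final epoch sum to at most $\omega$, so the iterates converge. The limit is a minimizer because $f(y_k)\to f^\star$.

*(b)* Let $K\ge1$ be the first index with $\tau_K^2\le2\mu\varepsilon\Delta$. The PL inequality gives $f(y_K)-f^\star\le\varepsilon\Delta$. Since $b\omega=\kappa_b^2\sqrt{\mu\Delta}/\Lambda$ and $\Lambda\ge1/128$, we have $K=O(\log(2\kappa_b/\varepsilon))$.

Stage 1 has $W_1=O(\Lambda^2/\kappa_b^3)$, so $N_1=O(1+\bar R)$. For later stages, (C.3) with $p=7/4$ gives
$$\sum_{k\ge2}2^{-k}W_k=4b^{1/2}L_H^{1/4}\sum_{k\ge2}\Delta_k\tau_k^{-7/4}=O\big(\sqrt{\kappa_b}\,\Lambda^{1/4}\big).$$
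Over stages with $\tau_k\ge\tau_\circ$, the terms $\sqrt{W_k}\le2\sqrt{b\Delta}/\tau_k$ sum to $O(\sqrt{\kappa_b})$. There are $O(\log(2/\varepsilon))$ other stages with $2\le k\le K$, and each has $\sqrt{W_k}\le\sqrt{512\kappa_b}$. Substitution into Lemma C.2 proves (4.1). ∎

### C.4 Proofs of Corollaries 4.3 and 4.4

*Proof of Corollary 4.3.* Enlarge $L_H$ if needed so that $\Lambda\ge1/128$. This changes the claimed bounds by at most an absolute factor. Put $\kappa_1=\min\{\Lambda,(r+1)^{2/3}\Lambda^{1/2}\}$.

Suppose that $\kappa_b\ge\max\{\kappa_1,\kappa_\perp\}$. If $\kappa_b\ge\Lambda$, then $\bar R=O(1)$. Otherwise $\kappa_b\ge(r+1)^{2/3}\Lambda^{1/2}$, and $\bar R=O(\Lambda/\kappa_b)$. In both cases,
$$(r+1)(1+\bar R)=O\big(r+1+(r+1)^{1/3}\Lambda^{1/2}\big).$$
If $\kappa_1\le\kappa_\perp$, a single run with $b=\ell$ therefore suffices.

If $\kappa_1>\kappa_\perp$, then $\Lambda>1$. First run with $b=\mu\kappa_1$ to relative accuracy $(128\Lambda)^{-2}$. The second term of (4.1) is $O(\sqrt{\kappa_1}\Lambda^{1/4})=O((r+1)^{1/3}\Lambda^{1/2})$. Restart at the reported point with $b=\ell$. The new gap bound makes $\Lambda=1/128$, so the second run takes at most $2r$ HVPs and $O(r+\sqrt{\kappa_\perp}\log(2/\varepsilon))$ queries. ∎

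*Proof of Corollary 4.4.* By (4.2), the prescribed Lipschitz parameter is at least $L_H$. It gives $\Lambda=1/128$ and $\omega=128\kappa_\perp\sqrt{\Delta/\mu}\le R_0/2$. Strong convexity gives $\|x_0-x^\star\|\le\sqrt{2\Delta/\mu}\le R_0/2$.

All queries up to and including a pass that triggers a first refresh therefore lie in $\mathcal N$. On $\mathcal N$, we have $f\ge f(x^\star)$ and the PL inequality with $f^\star=f(x^\star)$. The proof of Theorem 4.2(a) applies to these passes and bounds their refresh count by a number less than one. Hence no refresh occurs, and the proof of Theorem 4.2 applies to the whole run.

For the global claim, use the accelerated gradient method. On an $L$-smooth, $\mu$-strongly convex function, its gap after $n$ steps is at most $2(1-\sqrt{\mu/L})^n\Delta_0$ (Nesterov, 2004, Section 2.2). Once the gap is at most $\Delta$, strong convexity places the iterate in $\mathcal N$. ∎

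### C.5 Proof of Theorem 4.5

All anchors lie in $\mathcal X$ and $\omega\le1$, so Lemma C.2 applies. The values $f(x)$ decrease to a limit $f_\infty$. The point $y_k$ lies within $\omega4^{-k}$ of the iterate that starts its block. Thus $(y_k)$ is bounded and $f(y_k)\to f_\infty$. Moreover, $0\le\Delta_{k+1}\le f(y_k)-f_\infty$.

The gradient inequality of Łojasiewicz (1963) states that for analytic $f$ and any point $a$, there are $C>0$ and $\theta\in(0,1)$ with $|f-f(a)|^\theta\le C\|\nabla f\|$ near $a$. Cover the compact cluster set of $(y_k)$ by finitely many such neighborhoods, and take the largest $C$ and $\theta$. Then $\Delta_{k+1}\le(C\tau_k)^{1/\theta}$ for all large $k$. Consequently $\sum_k\Delta_k/\tau_k<\infty$, and (C.1) gives finitely many refreshes.

The radii in the final epoch are summable. The iterates and the $y_k$ therefore share a limit, which is critical because $\tau_k\to0$. Theorem 3.1 bounds the cost per anchor and shows that corrections eventually stop. Under the local PL inequality, $W_k\le512b/\mu$ for large $k$, so (C.1) gives the last claim. ∎

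## D Proofs for the Lower Bounds

We first hide a coordinate chain by a rotation. We then construct three families of chains and scale them to the required class.

### D.1 Hiding a chain

Let $\mathcal E_k\subseteq\mathbb R^p$ be the span of the first $k$ coordinates, with $\mathcal E_0=\{0\}$ and $\mathcal E_k=\mathbb R^p$ for $k\ge p$. A function $\Phi\in C^2(\mathbb R^p)$ is a *zero-chain* if $\nabla\Phi(\mathcal E_k)\subseteq\mathcal E_{k+1}$ for all $k$. Differentiating gives $\nabla^2\Phi(z)v\in\mathcal E_{k+1}$ for $z,v\in\mathcal E_k$.

**Lemma D.1** (Rotation). *Let $\Phi$ be a zero-chain and $\gamma>0$. Let $h$ be such that $\nabla^2\Phi(z)-\gamma I$ has range in $\mathcal E_{k+h}$ whenever $z\in\mathcal E_k$. Consider a deterministic method making at most $n_1$ queries and $n_2$ full Hessian evaluations. There is a matrix $Z$ with $p$ orthonormal columns such that, on*
$$f(x)=\Phi(Z^\top x)+\tfrac\gamma2\|x-ZZ^\top x\|^2,$$
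*the output $\hat x$ satisfies $Z^\top\hat x\in\mathcal E_{n_1+hn_2}$.*

*Proof.* Write $f(x)=\tilde\Phi(Z^\top x)+\frac\gamma2\|x\|^2$, where $\tilde\Phi=\Phi-\frac\gamma2\|\cdot\|^2$ is also a zero-chain. Work in dimension $p+2(n_1+n_2)+1$.

After each query is submitted, fix the next column of $Z$. After each Hessian request, fix the next $h$ columns, or all that remain. Choose each new column orthogonal to the earlier columns and to every vector submitted so far. Each answer then depends only on columns already fixed. Finally, choose the remaining columns orthogonal to $\hat x$ as well. ∎

The choice $h=p$ is always admissible. Note also that $f(\hat x)-\inf f\ge\Phi(Z^\top\hat x)-\inf\Phi$.

### D.2 Quadratic chains

For $q\in(0,1]$, let
$$\Phi(z)=\tfrac12\sum_{i=1}^p(z_i-qz_{i+1}-q^{i-1})^2,\qquad z_{p+1}:=0 .$$
Its Hessian is tridiagonal and positive definite, and its linear part is $-z_1$. Hence it is a zero-chain with minimum zero. On $\mathcal E_k$,
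$$\Phi(z)/\Phi(0)\ge\sum_{i>k}q^{2(i-1)}\Big/\sum_{i=1}^pq^{2(i-1)}.\tag{D.1}$$
Below, we rescale the argument and the values so that the initial gap is $\Delta$ and the spectrum is as stated. We then apply Lemma D.1 with $\gamma=\mu$.

For $r\ge1$, take $q=1$ and $p=r$, with spectrum in $[\mu,\infty)$. The right side of (D.1) is $1-k/r$, so success requires $\Omega(r)$ queries.

Next take $q=(\sqrt{\kappa_\perp}-1)/(\sqrt{\kappa_\perp}+1)$ and $p=2\max\{n_1,1\}$. The spectrum lies in $[(1-q)^2,(1+q)^2]$ and can be scaled into $[\mu,\ell]$. At $k=n_1$, the right side of (D.1) is at least $q^{2n_1}/2$. For $\kappa_\perp\ge2$ and $\varepsilon\le1/4$, success thus requires $n_1=\Omega(\sqrt{\kappa_\perp}\log(2/\varepsilon))$.

### D.3 A chain satisfying the PL inequality

From here on, $C$ denotes an absolute constant that may change between occurrences. Fix a smooth nondecreasing $\psi$ with $\psi=0$ on $(-\infty,\frac12]$ and $\psi=1$ on $[1,\infty)$. Let $\Psi(t)=\int_0^t\psi$. Then $0\le\Psi(t)\le|t|$. For some $\vartheta\in[\frac12,1]$, we also have $\Psi(t)\ge t-\vartheta$, with equality for $t\ge1$.

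For integers $K,M\ge1$, consider $x=(x_0,\dots,x_{KM})$. Call $u_j:=x_{jM}$, $0\le j\le K$, the *nodes*. Put $\xi_i=x_i$ at the nodes and $\xi_i=\sqrt M\,x_i$ elsewhere. Define a symmetric tridiagonal matrix $A$ and functions $U,F$ by
$$x^\top Ax=u_0^2+u_K^2+\sum_{j=0}^Ku_j^2+M\sum_{i=1}^{KM}(\xi_i-\xi_{i-1})^2,$$
$$U(x)=-21\Big(u_0+\sum_{j=1}^K\Psi(u_j)\Big),\qquad F(x)=\tfrac12x^\top Ax+U(x).$$
We have
$$\tfrac13I\preceq A\preceq6M^2I.\tag{D.2}$$
The upper bound follows from $x^\top Ax\le2\|x\|^2+4M\|\xi\|^2$. For the lower bound, let $Y_j$ be the part of $M\sum_i(\xi_i-\xi_{i-1})^2$ between nodes $j-1$ and $j$. By Cauchy–Schwarz, each of the $M-1$ coordinates between these nodes satisfies $Mx_i^2=\xi_i^2\le2u_j^2+2Y_j$. Summing gives $\|x\|^2\le3x^\top Ax$.

**Lemma D.2** (Propagation). *Suppose that $\|Ax-\pi\|\le1$, where $\pi$ is supported on the nodes, with node values $\pi_0\ge21$ and $\pi_j\ge21\psi(u_j)$ for $j\ge1$. Then $u_j\ge6$ for all $j$.*

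*Proof.* Let $\eta^j$ be the vector whose $\xi$-coordinates equal $1$ at node $j$, equal $0$ at the other nodes, and interpolate linearly in between. Then $\|\eta^j\|^2\le5/3$. With $u_{-1}=u_{K+1}=0$, we have $x^\top A\eta^j=3u_j-u_{j-1}-u_{j+1}$. Hence
$$3u_j\ge u_{j-1}+u_{j+1}+\pi_j-\tfrac32 .$$
If the smallest node is negative, this inequality at that node shows that it is at least $-3/2$. So $3u_j\ge u_{j-1}+\pi_j-3$ for all $j$, and in particular $u_0\ge6$. If $u_{j-1}\ge6$, then $u_j\ge1$. This gives $\pi_j\ge21$ and therefore $u_j\ge8$. ∎

**Lemma D.3** (Properties of $F$). *The function $F$ is a zero-chain. Its Hessian is $C$-Lipschitz and at most $6M^2I$. With $F^\star=\min F$,*
$$F(0)-F^\star\le CK,\qquad F-F^\star\le CK\|\nabla F\|^2 .$$
*If $K\ge4$ and $k\le KM/4$, then $F-F^\star\ge K$ on $\mathcal E_k$.*

*Proof.* The zero-chain property follows from tridiagonality and $\psi(0)=0$. The Hessian claims hold because $U$ is concave and separable, with bounded third derivatives.

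Let $\hat F(x)=\frac12x^\top Ax-21\sum_{j=0}^Ku_j+21K\vartheta$. Then $F\le\hat F$ and $\|\nabla F-\nabla\hat F\|\le21\sqrt K$. By Lemma D.2, the two functions coincide near any point with $\|\nabla F\|\le1$. Since $F$ is coercive, it has a minimizer, and this point also minimizes $\hat F$. Thus (D.2) gives $F-F^\star\le\frac32\|\nabla\hat F\|^2$. Either $\nabla\hat F=\nabla F$, or $\|\nabla F\|>1$ and $\|\nabla\hat F\|\le22\sqrt K\|\nabla F\|$. This proves the PL inequality.

Finally,
$$F\ge\sum_j\big(\tfrac12u_j^2-21|u_j|\big)\ge-221\,\#\{j:u_j\ne0\}.$$
Since $F(0)=0$, this bounds the initial gap. On the stated $\mathcal E_k$, at most $\lceil K/4\rceil\le K/2$ nodes are nonzero, so $F\ge-111K$. The point with $\xi\equiv10$ shows that $F^\star\le-139K$. ∎

### D.4 A chain with a moving high-curvature subspace

We join $J$ copies of $F$, each with $K=M^2$, so that at most one copy is active at any point. Copy $j$ has variables $x^j\in\mathbb R^{M^3+1}$, with last coordinate $x^j_{\rm end}$, and a scalar $s_j$. Completing the copy pushes $s_j$ forward. This turns copy $j$ off and copy $j+1$ on.

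Set $S=C_1M^2$, where $C_1\ge20$ is a large absolute constant. In the construction and the proof below, the constants $C$ do not depend on $C_1$.

**Bounded copies.** Let $\theta(t)=t^{-1}\int_0^t\psi(2-t')\,dt'$, with $\theta(0)=1$. Define
$$P(x)=\tfrac12\theta(\|x\|^2/S^2)\,x^\top(A-\tfrac13I)x,\qquad \tilde U(x)=\psi(2-\|x\|^2/S^2)\,U(x),\qquad G=P+\tilde U .$$
For $\|x\|\le S$, we have $\frac16\|x\|^2+G=F$ and $x^\top\nabla P=2P$. Since $0\le\theta\le1$ and $t\theta(t)$ is nondecreasing, the following hold everywhere:
$$0\le P\le3M^2\|x\|^2,\qquad x^\top\nabla P\ge0,\qquad|\tilde U|\le CM\|x\|,\qquad\|\nabla\tilde U\|\le CM.\tag{D.3}$$
The product $t\theta(t)$ is constant for $t\ge2$. So the $i$th derivative of $x\mapsto\theta(\|x\|^2)$ has norm at most $C(1+\|x\|)^{-2-i}$ for $i\le3$, and $\|\nabla^iP\|\le CM^2S^{2-i}$. The function $\tilde U$ is supported in $\|x\|\le2S$ and has second and third derivatives bounded by $C$. Therefore
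$$\|\nabla^iG\|\le CS^{3-i}\qquad(0\le i\le3).\tag{D.4}$$

**Switches.** Put $t_i=\max\{4-s_i/S,0\}$ and
$$w_j(s)=\psi\Big(1-\sum_{i<j}t_i^6\Big)\,\psi(2-s_j/S).$$
On the closed support of $w_j$, we have $s_i>3S$ for $i<j$ and $s_j\le3S/2$. These supports are therefore disjoint. Also, $w_j=1$ if $s_j\le S$ and $s_i\ge4S$ for all $i<j$. Every switch is locally independent of $s_i$ when $s_i\notin[S,4S]$.

Where $\sum_{i<j}t_i^6\le1$, the first three derivatives of this sum with respect to $s/S$ have norms at most $6$, $30$, and $120$. Hence
$$\|\nabla^iw_j\|\le CS^{-i}\qquad(0\le i\le3).\tag{D.5}$$

**The function.** Fix a smooth $\zeta\ge0$ supported in $[-2,20]$, with $\zeta'=4$ on $[-1,1]$ and $\zeta'\ge-1$ everywhere. Choose a smooth $V$ with $|V''|,|V'''|\le C$ such that:

- $V'(s)=4s$ for $s\le-1$;
- $-5\le V'\le1$ on $[-1,1]$, and $V'(s)=s/3$ near zero;
- $-5\le V'\le-4$ on $[1,4S]$;
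- $V(s)=2(s-4S-1)^2$ for $s\ge4S$.

Then $V\ge0$, $V(0)\ge12S$, and $V\le CS$ on $[-2,4S]$. Order the variables as $x^1,s_1,\dots,x^J,s_J$ and define
$$\Phi=\sum_{j=1}^J\Big[\tfrac16\|x^j\|^2+w_j(s)G(x^j)+V(s_j)-\psi(x^j_{\rm end})\zeta(s_j)\Big].$$

**Lemma D.4** (Properties of $\Phi$). *For a suitable $C_1$, there is an absolute constant $C_2$ such that, with $N=JM^2$:*

*(i) $\Phi$ is a zero-chain, and Lemma D.1 applies with $\gamma=1/3$ and $h=2(M^3+2)$;*

*(ii) $\nabla^2\Phi$ is $C_2$-Lipschitz and has at most $C_2M^3$ eigenvalues greater than $C_2$ at each point;*

*(iii) $\min\Phi=0$, $\Phi(0)\le C_2N$, and $\Phi\le C_2N\|\nabla\Phi\|^2$;*

*(iv) $\Phi\ge N$ on $\mathcal E_k$ for $k\le J(M^3+2)/2$.*

*Proof.* **(i)** Consider a coordinate other than the first. Suppose that it, its predecessor, and all later coordinates vanish. We check that the corresponding partial derivative is zero.

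- For the first coordinate of $x^j$ with $j\ge2$, we have $s_{j-1}=0$, so $w_j=0$.
- For any other coordinate of $x^j$, use tridiagonality and $\psi(0)=\psi'(0)=0$. Derivatives of the radial factors are proportional to that coordinate and vanish as well.
- For $s_j$, we have $V'(0)=0$ and $\psi(x^j_{\rm end})=0$, and no switch depends locally on $s_j$.

Next suppose that all groups $(x^i,s_i)$ with $i>j$ vanish. Near that point, $w_i=0$ for $i\ge j+2$. So $\Phi-\frac16\|\cdot\|^2$ is locally independent of the groups $i\ge j+2$. Each group has $M^3+2$ coordinates, which gives the stated $h$.

**(ii)** The terms other than $w_jG$ separate over groups and have second and third derivatives bounded by $C$. Near any point, at most one term $w_jG$ is nonzero. Its third derivative is bounded by $C$, by (D.4) and (D.5).

The Hessian entries of this term that involve $x^j$ form a matrix of rank at most $2(M^3+1)$. The remaining block is $G\nabla^2w_j$, which vanishes unless $\sum_{i<j}t_i^6\le1$. It is the sum of a matrix of rank at most two and a diagonal matrix with entries bounded by $CSt_i^4$, $i<j$. At most $S^{3/2}$ of these indices satisfy $St_i^4>1$. Thus $\nabla^2\Phi$ differs from a matrix of norm at most $C$ by a matrix of rank at most $2M^3+4+S^{3/2}$.

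**(iii)** Write $e=\|\nabla\Phi\|$ and $e_j=\|\nabla_{x^j}\Phi\|$. By (D.3), there is an absolute constant $C_3$, independent of $C_1$, with
$$\big\|\tfrac13x^j+w_j\nabla P(x^j)\big\|\le\varrho_j:=e_j+C_3(1+w_jM).$$
Taking the inner product with $x^j$ gives
$$\|x^j\|\le3\varrho_j,\qquad\text{and}\qquad2w_jP(x^j)\le3\varrho_j^2\ \text{ if }\|x^j\|\le S.\tag{D.6}$$
Choose $C_1$ so that $3C_3(1+M)\le S/2$.

*Case $e\le1$.* Then $\|x^j\|<S$ and $\varrho_j\le C(1+w_jM)$. We claim that $P(x^j)\le CM^2$. If $w_jM\le1$, this follows from (D.3) and $\|x^j\|\le C$. Otherwise (D.6) gives $P(x^j)\le Cw_jM^2$. Together with (D.3), the claim yields $|G(x^j)|\le CM^2$.

For large $C_1$, it follows that $\|\sum_jG(x^j)\nabla w_j\|\le CM^2/S\le1$. Hence
$$\big|V'(s_j)-\psi(x^j_{\rm end})\zeta'(s_j)\big|\le2\qquad\text{for all }j.\tag{D.7}$$
The expression inside is at most $-3$ on $(-\infty,-1]\cup[1,4S]$. So each $j$ has $|s_j|<1$ or $s_j>4S$.

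Suppose that $j$ is the first index with $|s_j|<1$. Then $w_j=1$, and $\nabla_{x^j}\Phi$ equals $\nabla F(x^j)$ minus a nonnegative multiple of the last coordinate vector. Lemma D.2 gives $x^j_{\rm end}\ge6$. The expression in (D.7) is then at most $1-4=-3$, a contradiction.

Therefore every $s_j$ exceeds $4S$, and locally
$$\Phi=\sum_j\big[\tfrac16\|x^j\|^2+2(s_j-4S-1)^2\big].$$
It follows that $0\le\Phi\le\frac32e^2$. Since $\Phi$ is coercive, this case also shows that $\min\Phi=0$.

*Case $e>1$.* By (D.6), $\sum_j\|x^j\|^2\le C(e^2+J+M^2)$. Consider the index $j$ with $w_j\ne0$, if there is one.

- If $\|x^j\|\le S$, then (D.6) gives $w_jP\le CM^2e^2$.
- Otherwise $3\varrho_j>S$, which forces $\varrho_j\le2e_j$. Then (D.3) gives $P\le CM^2e^2$.

In both situations, $|\tilde U|\le CM\varrho_j\le CM^2e^2$. For every index $i$, we have $\partial_{s_i}\Phi=V'(s_i)$ when $s_i\notin[-2,4S]$. Hence $V(s_i)\le CS+(\partial_{s_i}\Phi)^2$. The terms $-\psi\zeta$ are nonpositive. Summing gives $\Phi\le CJSe^2$.

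Finally, $\Phi(0)=JV(0)\le CJS$.

**(iv)** On this subspace, $s_j=0$ for all $j>J/2$. By (D.3), $\frac16\|x^j\|^2+w_jG(x^j)\ge-CM^2$. Thus $\Phi\ge6JS-CJM^2\ge N$ for large $C_1$. ∎

### D.5 Proof of Theorem 5.1

Apply Lemma D.1 with $\gamma=1/3$ to one of two functions:

- $F$, for which we set $(N,m)=(K,M^2)$;
- $\Phi$, for which we set $(N,m)=(JM^2,1)$.

By Lemmas D.3 and D.4, there is an absolute constant $C_0\ge6$ with the following properties. The resulting function $f_0$ has initial gap at most $C_0N$, PL constant $1/(C_0N)$, and a $C_0$-Lipschitz Hessian. At most $r$ Hessian eigenvalues exceed $C_0m$, provided that $r\ge C_0M^3$ in the case of $\Phi$.

Rescale by
$$f(x)=\frac{\Delta}{C_0N}\,f_0\big(C_0N\sqrt{\mu/\Delta}\;x\big).$$
Then $f$ has initial gap at most $\Delta$ and PL constant $\mu$. Its Hessian is $C_0^3N^2\mu^{3/2}\Delta^{-1/2}$-Lipschitz, and at most $r$ eigenvalues exceed $C_0^2Nm\mu$. So $f$ is admissible whenever
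$$N\le N_0:=\lfloor\Lambda^{1/2}/C_0^2\rfloor,\qquad m\le\kappa_\perp/\Lambda^{1/2}.$$
The hypothesis $\Lambda\le\kappa_\perp^2$ permits $m=1$. A gap of at least $N$ for $f_0$ becomes a gap of at least $\Delta/C_0$ for $f$. This exceeds $\varepsilon\Delta$ when $c<1/C_0$.

*Part (b).* Use $\Phi$ with $J=\lfloor N_0/M^2\rfloor$. If the constant $C$ in the theorem is large enough, then $r\ge C_0M^3$, $J\ge1$, and $J=\Omega(\Lambda^{1/2}/M^2)$. By Lemmas D.1 and D.4, success requires
$$n_1+2(M^3+2)n_2>J(M^3+2)/2 .$$
Hence $n_1>JM^3/4$ or $n_2>J/8$.

*Part (a).* It suffices to establish each term separately. Appendix D.2 gives the terms $r$ and $\sqrt{\kappa_\perp}\log(2/\varepsilon)$.

If $N_0<4$, then $\Lambda=O(1)$, and the term $\sqrt{\kappa_\perp}\Lambda^{1/4}$ is already covered. Otherwise use $F$ with $K=N_0$ and $M=\lfloor(\kappa_\perp/\Lambda^{1/2})^{1/2}\rfloor\ge1$. Lemma D.3 gives $n_1>KM/4=\Omega(\sqrt{\kappa_\perp}\Lambda^{1/4})$.

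For the remaining term, let $M=\lfloor(r/C)^{1/3}\rfloor$, with $C$ from part (b). There are three cases.

- If $M=0$, then $(r+1)^{1/3}\Lambda^{1/2}=O(\Lambda^{1/2})=O(\sqrt{\kappa_\perp}\Lambda^{1/4})$.
- If $M\ge1$ and $CM^2>\Lambda^{1/2}$, then $(r+1)^{1/3}\Lambda^{1/2}=O(r)$.
- Otherwise part (b) with $n_2=0$ gives $n_1=\Omega((r+1)^{1/3}\Lambda^{1/2})$. ∎
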